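\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Minimum Subpacketization of One-Shot Coded Caching with Uncoded Placement at $M/N=1/q$ and Rate $q-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching lowers the load on a server, but it requires files to be cut into many pieces. For $K=qk$ users who each store a fraction $1/q$ of the library, the single parity check scheme of Tang and Ramamoorthy, found independently by Yan et al., has rate $q-1$ and uses $q^{k-1}$ subfiles. We prove that for all integers $q\ge2$ and $k\ge3$ this number is exactly the minimum under uncoded placement and one-shot delivery, when there are at least as many files as users. The bound counts the distinct sets of users at which content is stored. It therefore covers every placement delivery array, as well as subfiles of unequal sizes and memory sharing. We also determine all schemes that attain it: they come from the resolvable designs of $q$-ary MDS codes of distance two. As consequences, the known array for cache fraction $1-1/q$ is the smallest possible, and a recent question on bipartite Ruzsa--Szemer\'edi graphs has a positive answer when the number of matchings is even.
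\end{abstract}

\section{Introduction}

In the coded caching problem \cite{MN}, a server with $N$ files is connected by a broadcast link to $K$ users, each of whom can store $M$ files. The caches are filled before the demands are known. The server then sends coded signals that are useful to many users at once. Write $q=N/M$ and $k=KM/N$. For integer $k$, the scheme of Maddah-Ali and Niesen has rate $(q-1)k/(k+1)$, which is optimal under uncoded placement when $N\ge K$ \cite{WTP,YMA}. Its drawback is its subpacketization: each file is cut into $\binom Kk$ subfiles.

Tang and Ramamoorthy \cite{TR} showed that, for integer $q$, a resolvable design built from a single parity check (SPC) code gives rate $q-1$ with only $q^{k-1}$ subfiles. Yan, Cheng, Tang and Chen \cite{YCTC} reached the same parameters independently and introduced placement delivery arrays (PDAs) to describe such schemes. Thus a vanishing increase in rate buys an exponential decrease in subpacketization. It is natural to ask whether the same increase could buy more, and whether resolvable designs are needed for it.

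Many later constructions use fewer subfiles at a higher rate, for example \cite{SZG,TR2,STD}. Much less is known about lower bounds. The value $\binom Kk$ is necessary for regular PDAs at the optimal rate \cite{YCTC}. At constant rate and cache fraction, a PDA cannot have subpacketization linear in $K$ \cite{SZG}. Reference \cite{CWZW} gives sharp bounds within a framework where subfiles are assumed to be indexed by $q$-ary words and users by values of their coordinates. Reference \cite{CHWW} fixes the SPC placement and shows that its rate is optimal or nearly so.

For $q=2$ the question is related to graphs whose edges split into induced matchings, each covering half of the vertices. A theorem of Fox, Huang and Sudakov \cite{FHS} implies that a PDA needs $2^{(1/3-o(1))k}$ subfiles, and $2^{k-1}$ if the associated graph is regular. A recent theorem of Jin, Xiao, Li and Xiao \cite{JXLX} gives $2^{k-2}$ without regularity. For $q\ge3$ we are not aware of a published exponential lower bound for general PDAs of rate $q-1$.

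\subsection{Main contributions}
Our results concern uncoded placement and one-shot delivery, with $N\ge K$ and $k=KM/N\ge3$ an integer.
\begin{itemize}
\item Every scheme of rate at most $q-1$ stores content at no fewer than $q^{k-1}$ distinct sets of users. Hence the subpacketization of \cite{TR,YCTC} is exactly optimal. We assume no regularity, and subfiles may have unequal sizes and may be split further during delivery.
\item Equality forces the structure found in \cite{TR}. The number $q$ must be an integer, the users must form $k$ parallel classes of a resolvable design, and the design must come from an MDS code of distance two.
\item For integer $q$, the PDA of \cite{YCTC} with $qk$ users and cache fraction $1-1/q$ has the fewest rows possible at its rate. We also answer a question of \cite{JXLX} on bipartite graphs when the number of matchings is even.
\end{itemize}

The proof treats each cached subfile as one more transmission, and then exposes the recipients of a transmission in random order. Random-order exposure is a standard entropy technique \cite{Rad}, and it is applied to the colours at a vertex in \cite{JXLX}. The main difficulty is that transmissions and subfiles may involve different numbers of users, while an exact bound leaves no room for error terms.

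Section \ref{sec:prob} describes the model and states the main theorem, which is proved in Section \ref{sec:bound}. Section \ref{sec:comp} compares it with known schemes and bounds, and Section \ref{sec:conc} lists open problems. One numerical inequality is proved in the Appendix.

\section{Problem Formulation and Preliminaries}
\label{sec:prob}

We write $[K]=\{1,\dots,K\}$ and $(t)_\ell=t(t-1)\cdots(t-\ell+1)$. The sets $I\cup\{i\}$ and $I\setminus\{i\}$ are written $I+i$ and $I-i$. Logarithms are natural unless a base is shown, and $0\log0=0$.

The library has $N\ge K$ files, each consisting of $L$ symbols from a finite alphabet. The placement is \emph{uncoded}: every user stores a subset of these symbols. We only require that the caches hold at most $KML$ symbols in total, where $0<M<N$. After each user has requested a file, the server broadcasts at most $RL$ symbols from the same alphabet. These may be arbitrary functions of the library and the demands. Decoding is without error, and $R$ is the \emph{rate}.

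\begin{definition}
The \emph{pattern} of a library symbol is the set of users that store it. We denote by $F$ the number of distinct patterns in the library.
\end{definition}

Suppose that all files are cut into subfiles in the same way, and that each user stores the same subfiles of every file. Then the number of subfiles per file is at least $F$, whatever their sizes. If the placement differs between files, $F$ is a count over the whole library.

\begin{definition}
The delivery is \emph{one-shot} if each user recovers each missing symbol of its file from its cache and a single broadcast symbol.
\end{definition}

A $(K,F_s,Z,S)$ PDA \cite{YCTC} is an $F_s\times K$ array filled with stars and $S$ distinct integers, with $Z$ stars in each column. Two entries holding the same integer must lie in different rows and columns, and the other two corners of their rectangle must be stars. Such an array describes a one-shot scheme with $F_s$ subfiles, $M/N=Z/F_s$ and $R=S/F_s$. Memory sharing between one-shot schemes is again one-shot.

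\begin{example}
\label{ex:spc}
Let $q\ge2$ be an integer. Let $C\subseteq[q]^k$ be an MDS code of distance two, that is, a set of $q^{k-1}$ words any two of which differ in at least two positions. Index the users by $(j,v)\in[k]\times[q]$ and the subfiles by $C$. User $(j,v)$ stores the subfiles $c$ with $c_j=v$. For fixed $j$ these $q$ sets partition $C$, so they form a parallel class of a resolvable design.

For a word $y\notin C$, let $c^{(j)}$ be the unique codeword that agrees with $y$ outside position $j$. The server sends the sum, over $j\in[k]$, of subfile $c^{(j)}$ of the file requested by user $(j,y_j)$. Each of these $k$ users knows all terms but its own, and every missing subfile occurs in one such sum. The rate is $(q^k-q^{k-1})/q^{k-1}=q-1$.

We call this \emph{the scheme of $C$}. When $C$ is the SPC code over $\mathbb Z_q$, it is the scheme of \cite{TR}.
\end{example}

\begin{theorem}
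\label{thm:main}
Let $q=N/M$, and suppose that $k=K/q$ is an integer with $k\ge3$. Every scheme with uncoded placement, one-shot delivery and rate $R\le q-1$ satisfies
\[
F\ge q^{k-1}.
\]
If equality holds, then $q$ is an integer. Moreover, after the users are relabelled, the patterns are those of the scheme of an MDS code $C\subseteq[q]^k$ of distance two, and each pattern accounts for the same fraction of the library.
\end{theorem}

We first remove the files and the demands from the problem.

\begin{definition}
A \emph{weighted scheme} consists of $F$ distinct patterns $T\subseteq[K]$, with weights $p_T>0$ of sum one, and a finite list of \emph{cliques}. A clique $\omega$ has a weight $m_\omega>0$ and a nonempty set of users $G_\omega$. For each $i\in G_\omega$ it has a pattern $T(\omega,i)$ with $T(\omega,i)\cap G_\omega=G_\omega-i$. We require that
\begin{equation}
\sum_{\omega:\ i\in G_\omega,\ T(\omega,i)=T}m_\omega=p_T
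\label{eq:cover}
\end{equation}
for every pattern $T$ and every $i\notin T$. The \emph{rate} is $\sum_\omega m_\omega$ and the \emph{replication} is $\tau=\sum_Tp_T|T|$.
\end{definition}

\begin{lemma}
\label{lem:reduce}
A scheme with uncoded placement, one-shot delivery and rate $R$ gives a weighted scheme with the same patterns, rate at most $R$, and $\tau\le KM/N$. Here $p_T$ is the fraction of the library that has pattern $T$.
\end{lemma}
\begin{proof}
The bound on $\tau$ is the memory constraint. Suppose that a user recovers a missing symbol $w$ from a broadcast symbol $X$. For fixed cache contents, the decoding map from the alphabet to itself is onto, hence bijective. So $X$ depends on $w$, and on no other symbol missing from that user's cache.

Fix a demand vector with distinct entries. For each missing symbol of each user, designate one broadcast symbol from which it is recovered. By the previous paragraph, no user designates the same $X$ twice. Also, each user who designates $X$ stores the symbols that the other users recover from $X$. Thus every designated $X$ defines a clique.

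As in \cite{WTP,YMA}, we average over the $(N)_K$ such demand vectors, giving each clique the weight $1/(L(N)_K)$. The request of each user is uniform over the library, so \eqref{eq:cover} holds.
\end{proof}

\section{A Lower Bound on the Subpacketization Level}
\label{sec:bound}

For an integer $k\ge3$ define
\begin{equation}
\beta=\frac1k\log\frac{(k+1)^{k-1}}{k!},\qquad
a=\beta k-\frac25+\frac1k,\qquad b=\beta k+\frac12 .
\label{eq:const}
\end{equation}
These numbers are positive. By Lemma \ref{lem:reduce}, Theorem \ref{thm:main} follows from the next result.

\begin{theorem}
\label{thm:weighted}
Let $3\le k<K$ be integers and let $q=K/k$. Consider a weighted scheme with rate $R$ and replication $\tau\le k$, and put $g=K/(R+1)$. Then
\begin{equation}
\log F\ge(g-1)\log q+a(g-k)+bg\Big(1-\frac\tau k\Big).
\label{eq:main}
\end{equation}
In particular, $R\le q-1$ implies $F\ge q^{k-1}$. If $R\le q-1$ and $F=q^{k-1}$, then $q$ is an integer, all $p_T$ are equal, and the patterns and cliques are those of the scheme of an MDS code of distance two.
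\end{theorem}

\subsection{Counting cached subfiles as transmissions}

For every nonempty pattern $T$ we add a \emph{virtual} clique $\omega$, with $G_\omega=T$, $m_\omega=p_T$ and $T(\omega,i)=T$ for all $i\in T$. From now on the word clique includes the virtual ones. Then \eqref{eq:cover} holds for \emph{every} $T$ and \emph{every} $i\in[K]$, and we still have $G_\omega-i\subseteq T(\omega,i)$. The total weight $n=\sum_\omega m_\omega$ is at most $R+1$.

\begin{example}
In the scheme of $C$, identify a word $y$ with the set of users $\{(j,y_j):j\in[k]\}$. The real cliques are the words outside $C$, and the virtual cliques are the codewords. Together they fill $[q]^k$, and $n=q$.
\end{example}

A \emph{cell} is a pair $e=(\omega,i)$ with $i\in G_\omega$. It has user $i$, weight $m_e=m_\omega$ and pattern $T_e=T(\omega,i)$. Put $\gamma_e=|G_\omega|$ and $t_e=|T_e|$, so that $1\le\gamma_e\le t_e+1$. By \eqref{eq:cover}, the cells with pattern $T$ have total weight $Kp_T$. Hence
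\begin{equation}
\sum_em_e=K,\qquad\sum_em_et_e=K\tau,\qquad\sum_e\frac{m_e}{\gamma_e}=n.
\label{eq:sums}
\end{equation}

\subsection{The uniform case}

We begin with a special case, which shows where $q^{k-1}$ comes from and which will settle the case of equality. The induction is modelled on Keevash's proof of Lov\'asz's form of the Kruskal--Katona theorem \cite{Kee}.

\begin{lemma}
\label{lem:uniform}
Suppose that all patterns and cliques have size $k\ge3$, that $p_T=1/F$ for all $T$, and that $F\le q^{k-1}$. Then $q$ is an integer, and the patterns and cliques are those of the scheme of an MDS code of distance two.
\end{lemma}
\begin{proof}
For $I\subseteq[K]$, let $c(I)$ be the number of patterns that contain $I$, and let $P(I)=F\sum_{\omega:G_\omega\supseteq I}m_\omega$. If $i\notin I$ and $G_\omega\supseteq I+i$, then $T(\omega,i)\supseteq I$. So \eqref{eq:cover} gives
\begin{equation}
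P(I+i)\le c(I).
\label{eq:key}
\end{equation}
By double counting,
\begin{equation}
(k-|I|)\big(qc(I)-P(I)\big)=\sum_{i\notin I}\big(qc(I+i)-P(I+i)\big).
\label{eq:double}
\end{equation}
If $|I|<k$ and $c(I)=0$, then $P(I)=0$ by \eqref{eq:key}.

We prove the following by downward induction on $\ell=|I|\le k-2$.

\smallskip\noindent$(*)$ \emph{If $c(I)\le q^{k-1-\ell}$, $i\notin I$ and $c(I+i)>0$, then $P(I+i)\le qc(I+i)$. Equality requires $c(I)=q^{k-1-\ell}$ and $c(I+i)=q^{k-2-\ell}$.}\smallskip

If $c(I+i)\ge q^{k-2-\ell}$, this is immediate from \eqref{eq:key}. Otherwise $\ell<k-2$, and $(*)$ applies to $I+i$ with strict inequality. Then \eqref{eq:double} for $I+i$ gives $P(I+i)<qc(I+i)$.

By \eqref{eq:sums} we have $n=q$, so $P(\emptyset)=qc(\emptyset)$. Now apply \eqref{eq:double} and $(*)$ upwards from the empty set. We find that
\begin{equation}
c(I)=q^{k-1-|I|}\quad\text{and}\quad P(I)=qc(I)\qquad\text{whenever }|I|\le k-1\text{ and }c(I)>0.
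\label{eq:exact}
\end{equation}

Every user $i$ has $P(\{i\})=F$, so $c(\{i\})>0$. Call two distinct users \emph{parallel} if no pattern contains both. Since $k\ge3$, no clique contains both either. We have $\sum_{j\ne i}c(\{i,j\})=(k-1)q^{k-2}$, and each nonzero term is $q^{k-3}$. So $i$ is parallel to exactly $K-1-(k-1)q=q-1$ users, and $q$ is an integer.

Suppose that $j$ is parallel to two users that lie in a common pattern $T$. A clique with $T(\omega,j)=T$ contains $j$ and all but one member of $T$. It therefore contains a parallel pair, which is impossible. Hence the users fall into $k$ classes of $q$ mutually parallel users.

Every pattern and every clique has one user from each class, so it is a word in $[q]^k$. By \eqref{eq:exact} there are $q^{k-1}$ patterns, and no two agree in $k-1$ positions. Finally, a real clique with $T(\omega,i)=T$ must be the word obtained from $T$ by substituting $i$ in its class. This is the delivery of Example \ref{ex:spc}.
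\end{proof}

\subsection{An entropy inequality for general schemes}

For integers $\gamma\ge1$ and $x\ge-1$, define
\begin{equation}
\psi_x(\gamma)=\sum_{\ell=0}^{\gamma-1}\log\frac{(\gamma+x)_\ell}{(\gamma)_\ell}=\sum_{r=2}^{\gamma}(r-1)\log\Big(1+\frac xr\Big),
\qquad
\Psi=\sum_e\frac{m_e}{\gamma_e}\,\psi_{t_e-\gamma_e}(\gamma_e).
\label{eq:psi}
\end{equation}
For a pattern $T$ of size $t$ and for $0\le\ell\le t$, put
\[
A_\ell=A_\ell(T)=\frac1{p_T}\sum_{e:\ T_e=T,\ \gamma_e>\ell}\frac{m_e}{\gamma_e}.
\]
Thus $A_0\ge\dots\ge A_t\ge0$ and $A_0+\dots+A_t=K$. In sums over $T$, the symbols $t$, $A_\ell$ and $\lambda_\ell$ refer to that pattern.

\begin{lemma}
\label{lem:entropy}
For each nonempty pattern $T$, choose any positive numbers $\lambda_0,\dots,\lambda_{t-1}$ and put
\[
V_T=\sum_{\ell=0}^{t-1}\Big(A_\ell(1+\log\lambda_\ell)-\lambda_\ell\Big)+A_t\Big(1+\log\frac{\lambda_{t-1}}4\Big)-A_0\log A_0 .
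\]
Then
\[
n\log F\ge\sum_{T\ne\emptyset}p_TV_T-\Psi .
\]
Equality requires that $p_TA_0(T)$ be the same for all patterns.
\end{lemma}

The important feature is that $V_T$ is linear in $A_t$. Steps 1 and 2 below give the term $A_t\log A_t$ instead. That term has infinite slope at $A_t=0$, which is the value in the optimal scheme, and it is too weak for an exact bound. Step 3 repairs this.

\begin{proof}
\emph{Step 1: a chain rule.}
Let $u$ be a sequence of $\ell$ distinct users. We also write $u$ for its set of entries. A cell $e=(\omega,i)$ is \emph{at} $u$ if $u\subseteq G_\omega-i$, and its mass there is $\mu_e=m_e/(\gamma_e)_{\ell+1}$. It is \emph{terminal} at $u$ if $\gamma_e=\ell+1$.

The total mass at $u$ is
\[
\mu(u)=\sum_{\omega:\ G_\omega\supsetneq u}\frac{m_\omega}{(|G_\omega|)_\ell}.
\]
The nonterminal cells at $u$ with user $i$ have total mass $\mu(ui)$, where $ui$ is $u$ followed by $i$. Define
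\[
E_u=\mu(u)\log\mu(u)-\sum_{i\notin u}\mu(ui)\log\mu(ui).
\]
The empty sequence has mass $n$, so telescoping gives $\sum_uE_u=n\log n$.

Give each cell at $u$ a value $v_e>0$. Call $B\ge0$ \emph{admissible} if $v_e\le B$ for each terminal cell, and if for each $i$ the values of the nonterminal cells with user $i$ sum to at most $B$. For admissible $B$,
\begin{equation}
E_u\ge\mu(u)-B+\sum_{e\text{ terminal}}\mu_e\log v_e+\sum_{e\text{ nonterminal}}\mu_e\log\frac{v_e}{\mu_e}.
\label{eq:node}
\end{equation}
This is trivial if $\mu(u)=0$. Otherwise use $\mu(u)\log\mu(u)\ge\mu(u)\log B+\mu(u)-B$, and then apply the log-sum inequality to each term $\mu(ui)\log(B/\mu(ui))$.

\emph{Step 2: a first choice of values.}
Set $\lambda_t=A_t$ for every pattern, including the empty one. For $T\supseteq u$ put $w_T=\lambda_\ell p_T/(t)_\ell$. Give a cell at $u$ with pattern $T$ the value $w_T$ if it is terminal, and $w_Tm_e/p_T$ otherwise. By \eqref{eq:cover}, the nonterminal cells with pattern $T$ and a given user have total value at most $w_T$. So $W=\sum_{T\supseteq u}w_T$ is admissible. Let $Q_u$ be the right side of \eqref{eq:node} for these values and $B=W$.

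For each $\ell<\gamma_e$, a cell $e$ is at $(\gamma_e-1)_\ell$ sequences of length $\ell$, and its masses there add up to $m_e/\gamma_e$. The argument of its logarithm in \eqref{eq:node} is $\lambda_\ell(\gamma_e)_{\ell+1}/(t_e)_\ell$, multiplied by $p_T/\gamma_e!$ when $\ell=\gamma_e-1$. A pattern of size $t$ contains $(t)_\ell$ sequences of length $\ell$. Therefore
\begin{equation}
\sum_uQ_u=\sum_Tp_T\Big[\sum_{\ell=0}^{t-1}\big(A_\ell(1+\log\lambda_\ell)-\lambda_\ell\big)+A_t\log A_t+A_0\log p_T\Big]-\Psi .
\label{eq:plain}
\end{equation}

\emph{Step 3: improving the values.}
Fix $u$. Call a pattern $T$ \emph{critical} if $T=u+j$ for some $j\notin u$ and $A_t(T)>0$. The nonterminal cells at $u$ with such a pattern are exactly its cells $(\omega,i)$ with $i\notin T$ and $G_\omega=T+i$. Their total mass is $p_TA_t/t!$.

The \emph{partner} of such a cell is $(\omega,j)$. It is a nonterminal cell at $u$ with the same mass. Its pattern contains $i$, so it is not $T$. The clique $\omega$ has only these two cells at $u$, so no cell is the partner of two different cells.

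We change the values in two stages.
\begin{enumerate}
\item Halve the value of every nonterminal cell whose pattern is critical. After this, define $\rho_T>0$ for each critical $T$ by letting $\rho_Tw_T$ be the total value of the partners of its nonterminal cells.
\item For each critical $T$, multiply the values of those partners by $1+1/(2\rho_T)$. This adds $w_T/2$ to their total.
\end{enumerate}
Put $U=W-\frac12\sum_{T\text{ critical}}w_T$. For every user $i$, the nonterminal cells with user $i$ now have total value at most $U$. Indeed, consider a critical $T=u+j$. If $i\ne j$, its cells contribute at most $w_T/2$ after the first stage, and its second stage does not affect user $i$. If $i=j$, it has no such cells, and its second stage adds $w_T/2$.

Terminal cells with a noncritical pattern have value at most $U$. So we obtain an admissible $B$ by taking the largest of $U$ and the numbers $w_T$ with $T$ critical. We claim that
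\begin{equation}
W-B\ge\sum_{T\text{ critical}}w_T\min\{\rho_T,\tfrac12\}.
\label{eq:save}
\end{equation}
This is clear if $B=U$. Suppose that $B=w_{T'}$ with $T'$ critical. The partners that define $\rho_{T'}$ all have the same user, and none has pattern $T'$. Hence
\[
\rho_{T'}w_{T'}\le W-w_{T'}-\frac12\sum_{T\ne T'\text{ critical}}w_T ,
\]
which gives \eqref{eq:save}.

For critical $T$ we have $w_T=\lambda_{t-1}p_T/t!$. So \eqref{eq:node}, with the new values, gives
\[
E_u\ge Q_u+\sum_{T\text{ critical}}\frac{p_T}{t!}\Big[\lambda_{t-1}\min\{\rho_T,\tfrac12\}+A_t\log\Big(1+\frac1{2\rho_T}\Big)-A_t\log2\Big].
\]
Put $z=2\rho_T/(1+2\rho_T)$. The bracket is at least $\lambda_{t-1}z/2-A_t\log(2z)$. We apply $s\ge A_t(1+\log(s/A_t))$ with $s=\lambda_{t-1}z/2$. The unknown $z$ cancels, and
\begin{equation}
E_u\ge Q_u+\sum_{T\text{ critical}}\frac{p_TA_t}{t!}\Big(1+\log\frac{\lambda_{t-1}}{4A_t}\Big).
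\label{eq:gain}
\end{equation}

\emph{Step 4: summation.}
A nonempty pattern with $A_t>0$ is critical at exactly $t!$ sequences. Summing \eqref{eq:gain} over $u$ and using \eqref{eq:plain}, we get
\[
n\log n\ge\sum_{T\ne\emptyset}p_TV_T-\Psi+\sum_Tp_TA_0\log(p_TA_0).
\]
The $F$ numbers $p_TA_0(T)$ add up to $n$. So the last sum is at least $n\log(n/F)$, with equality only if these numbers are equal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weighted}}

For a pattern of size $t\ge2$, take $\lambda_0=A_0$ and $\lambda_\ell=qy_{t,\ell}$ for $1\le\ell\le t-1$, where
\[
y_{t,\ell}=\begin{cases}
2&\text{if $t<k$ and $\ell=t-1$},\\
1/2&\text{if }\ell=k,\\
1/4&\text{if }\ell>k,\\
1&\text{otherwise}.
\end{cases}
\]
Define separately $y_{t,t}=y_{t,t-1}/4$. For $t\ge2$ and $1\le\gamma\le t+1$ put
\begin{equation}
\sigma(\gamma,t)=\gamma-1-\frac\gamma k\sum_{\ell=1}^{t-1}y_{t,\ell}+\sum_{\ell=1}^{\gamma-1}\log y_{t,\ell}-\psi_{t-\gamma}(\gamma).
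\label{eq:sigma}
\end{equation}
The terms of $V_T$ that involve $A_0$ cancel, and the cells with pattern $T$ have total weight $qkp_T$. So the contribution of $T$ to $\sum p_TV_T-\Psi$ is
\begin{equation}
\sum_{e:\ T_e=T}\frac{m_e}{\gamma_e}\Big((\gamma_e-1)\log q+\sigma(\gamma_e,t_e)\Big).
\label{eq:contrib}
\end{equation}

For $t=1$ take $\lambda_0=K=A_0+A_1$. Since $\psi_{-1}(2)=-\log2$ and $A_1\le A_0$, the contribution of $T$ is
\[
p_T\Big(A_1\log K+A_0\log\big(1+A_1/A_0\big)-A_1\log2\Big)\ge p_TA_1\log K .
\]
The empty pattern contributes zero. So \eqref{eq:contrib} is a lower bound on the contribution for $t\le1$ as well, if we set
\[
\sigma(1,0)=\sigma(1,1)=0,\qquad\sigma(2,1)=\log k .
\]
Lemma \ref{lem:entropy} and \eqref{eq:sums} now give
\begin{equation}
n\log F\ge(K-n)\log q+\sum_e\frac{m_e}{\gamma_e}\sigma(\gamma_e,t_e).
\label{eq:cells}
\end{equation}
The function $\sigma$ depends neither on the scheme nor on $q$. The following claim is proved in the Appendix.

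\begin{claim}
\label{claim:num}
For all integers $k\ge3$ and $1\le\gamma\le t+1$,
\[
\sigma(\gamma,t)\ge a(\gamma-k)+b\gamma\Big(1-\frac tk\Big).
\]
The inequality is strict unless $\gamma=k$ and $t\in\{k,k+1\}$.
\end{claim}

Substituting this in \eqref{eq:cells} and using \eqref{eq:sums}, we obtain
\[
n\log F\ge(K-n)\log q+a(K-kn)+bK\Big(1-\frac\tau k\Big).
\]
After division by $n$, this is \eqref{eq:main} with $K/n$ in place of $g$. The right side of \eqref{eq:main} increases with $g$, and $K/n\ge g$. This proves \eqref{eq:main}. If $R\le q-1$, then $g\ge k$, so $F\ge q^{k-1}$.

Suppose that $R\le q-1$ and $F=q^{k-1}$. Then equality holds in Lemma \ref{lem:entropy}, and in Claim \ref{claim:num} for every cell. So every clique has size $k$ and no pattern is empty. Each pattern is also a virtual clique, so it has size $k$ too. It follows that $A_0(T)=q$ for all $T$. The equality condition of Lemma \ref{lem:entropy} then gives $p_T=1/F$, and Lemma \ref{lem:uniform} completes the proof. \hfill$\square$

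\section{Comparison with Existing Schemes and Bounds}
\label{sec:comp}

For integers $q\ge2$ and $k\ge3$, Theorem \ref{thm:main} and Example \ref{ex:spc} determine the minimum subpacketization at rate $q-1$. Table \ref{tab} lists the values for $24$ users. In \cite{TR}, the SPC scheme is compared with one memory-sharing combination of schemes from \cite{MN}, for $q=2$. Theorem \ref{thm:main} shows that no combination of one-shot schemes with uncoded placement, in any proportions, does better at the same memory and rate.

\begin{table}[h]
\centering
\caption{Uncoded placement and one-shot delivery with $K=24$}
\label{tab}
\begin{tabular}{lccccc}
\hline\hline
$M/N$&$1/2$&$1/3$&$1/4$&$1/6$&$1/8$\\
\hline
Rate of \cite{MN}&0.92&1.78&2.57&4&5.25\\
Subfiles in \cite{MN}&2704156&735471&134596&10626&2024\\
\hline
Rate $q-1$&1&2&3&5&7\\
Minimum number of subfiles at rate $q-1$&2048&2187&1024&216&64\\
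\hline\hline
\end{tabular}
\end{table}

Theorem \ref{thm:weighted} also bounds the cost of a smaller rate. If $K/(R+1)=k+s$ with $s\ge0$, then \eqref{eq:main} gives $F\ge q^{k-1+s}\exp(as)$, where $a=k-\frac32\log k+O(1)$. The rate of \cite{MN} corresponds to $s=(K-k)/(K+1)$. So for fixed $q$, closing any fixed fraction of the gap between the two rates costs a factor exponential in $K$.

We next turn to large caches. Reference \cite{YCTC} gives a PDA with $qk$ users, cache fraction $1-1/q$, rate $1/(q-1)$ and $(q-1)q^{k-1}$ rows. We show that it is optimal by exchanging the roles of rows and integers, as in \cite{CJTY}.

\begin{corollary}
Let $q\ge2$ and $k\ge3$ be integers. Every $(qk,F_s,Z,S)$ PDA with $Z/F_s\le1-1/q$ and $S/F_s\le1/(q-1)$ has $F_s\ge(q-1)q^{k-1}$.
\end{corollary}
\begin{proof}
Put $K=qk$ and $x=F_s/(q-1)\ge S$. For each integer of the array, take the set of columns that do not contain it as a pattern of weight $1/x$. Equal patterns are merged. If $S<x$, add the pattern $[K]$ with weight $1-S/x$.

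For each row that contains an integer, take its non-star columns as a clique of weight $1/x$. Assign to column $i$ the pattern of the integer in that position. The PDA conditions make this a weighted scheme. Its rate is at most $q-1$, and $\tau=K-K(F_s-Z)/x\le k$.

If $S=x$, Theorem \ref{thm:weighted} gives $S\ge q^{k-1}$. If $S<x$, the pattern $[K]$ rules out equality in that theorem, so $S+1>q^{k-1}$. In both cases $F_s\ge(q-1)S\ge(q-1)q^{k-1}$.
\end{proof}

Finally, suppose that the edges of a graph on $\nu>0$ vertices are partitioned into $K$ induced matchings of $\nu/4$ edges each. It is shown in \cite{JXLX} that $K\le2\log_2\nu+2$. For regular bipartite graphs $K\le2\log_2\nu$, and the hypercube attains this bound \cite{FHS}. The authors of \cite{JXLX} ask whether the latter bound holds for all bipartite graphs.

\begin{corollary}
If such a graph is bipartite and $K$ is even, then $K\le2\log_2\nu$.
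\end{corollary}
\begin{proof}
Let $K=2k$. Since $\nu\ge4$, we may assume $k\ge3$. Let the smaller side have $F_0=\theta\nu/2$ vertices, where $\theta\le1$. Each of these vertices gives a pattern, namely the set of matchings that miss it. Each non-isolated vertex on the other side gives a clique, namely the set of matchings that cover it. To matching $i$ in this clique we assign the pattern of the other end of its edge. All weights are $1/F_0$, and equal patterns are merged.

Since the matchings are induced, this is a weighted scheme. It has $g\ge k\theta$ and $1-\tau/k=1/\theta-1\ge0$. By \eqref{eq:main} with $q=2$,
\[
\log F_0\ge(k\theta-1)\log2+(b-a)k(1-\theta).
\]
Now $(b-a)k=0.9k-1$ and $\log(\nu/2)\ge\log F_0+1-\theta$. Therefore
\[
\log(\nu/2)\ge(k-1)\log2+k(1-\theta)(0.9-\log2)\ge(k-1)\log2 .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

For integers $q\ge2$ and $k\ge3$, the SPC scheme has the least subpacketization among all schemes with uncoded placement and one-shot delivery at its memory and rate. The only freedom in an optimal design is to replace the SPC code by another MDS code of distance two.

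Two questions remain open. When $N/M$ is not an integer, Theorem \ref{thm:main} shows that $(N/M)^{k-1}$ cannot be attained, but it does not determine the minimum. Also, our proof uses one-shot decoding in an essential way, and we do not know whether $F\ge q^{k-1}$ holds for uncoded placement with arbitrary delivery. We make no claim about coded placement, which is known to help \cite{CLTW}.

\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{WTP} K. Wan, D. Tuninetti and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
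\bibitem{TR} L. Tang and A. Ramamoorthy, ``Coded caching with low subpacketization levels,'' arXiv:1607.07920, 2016.
\bibitem{YCTC} Q. Yan, M. Cheng, X. Tang and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{SZG} C. Shangguan, Y. Zhang and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{TR2} L. Tang and A. Ramamoorthy, ``Coded caching schemes with reduced subpacketization from linear block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{STD} K. Shanmugam, A. M. Tulino and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{CWZW} M. Cheng, J. Wang, X. Zhong and Q. Wang, ``A framework of constructing placement delivery arrays for centralized coded caching,'' arXiv:1908.05865, 2019.
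\bibitem{CHWW} M. Cheng, Y. Huang, Y. Wu and J. Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.
\bibitem{FHS} J. Fox, H. Huang and B. Sudakov, ``On graphs decomposable into induced matchings of linear sizes,'' \emph{Bull. Lond. Math. Soc.}, vol. 49, pp. 45--57, 2017.
\bibitem{JXLX} J. Jin, Z. Xiao, X. Li and Z. Xiao, ``Ruzsa--Szemer\'edi graphs at the quarter threshold,'' arXiv:2612.34390, 2026.
\bibitem{Rad} J. Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, vol. 77, 1997.
\bibitem{Kee} P. Keevash, ``Shadows and intersections: Stability and new proofs,'' \emph{Adv. Math.}, vol. 218, 2008.
\bibitem{CJTY} M. Cheng, J. Jiang, X. Tang and Q. Yan, ``Some variant of known coded caching schemes with good performance,'' \emph{IEEE Trans. Commun.}, vol. 68, 2020.
\bibitem{CLTW} M. Cheng, J. Li, X. Tang and R. Wei, ``Linear coded caching scheme for centralized networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
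\end{thebibliography}

\appendix

\subsection*{Proof of Claim \ref{claim:num}}

For $r\ge1$ put
\[
h_r=(r-1)\log\Big(1+\frac1r\Big)=1-\int_0^1\frac{1+s}{r+s}\,ds,
\qquad
\delta_r=h_{r+1}-h_r=\int_0^1\frac{(1+s)\,ds}{(r+s)(r+1+s)} .
\]
The last formula shows that $\delta_r>0$, and that both $\delta_r$ and $r\delta_r$ decrease with $r$. From \eqref{eq:psi},
\[
\psi_1(\gamma)=h_1+\dots+h_\gamma=\log\frac{(\gamma+1)^{\gamma-1}}{\gamma!},
\qquad
-\psi_{-1}(\gamma)=\log\frac{\gamma^\gamma}{\gamma!}.
\]
Thus $\beta=\beta_k$ is the mean of $h_1,\dots,h_k$, and it increases with $k$. We have $\beta_3=0.3269\ldots$ and $\beta_4=0.4125\ldots$. For integers $x\ge0$, Bernoulli's inequality gives
\begin{equation}
(r-1)\log(1+x/r)\le xh_r,
\label{eq:bern}
\end{equation}
with strict inequality if $x,r\ge2$.

Let $\Phi=\sigma(\gamma,t)-a(\gamma-k)-b\gamma(1-t/k)$. We must show that $\Phi\ge0$, with equality only as stated.

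\emph{Case 1: $t\le1$.}
If $\gamma=1$, then $\Phi\ge2a-b=\beta k-1.3+2/k>0$. If $(\gamma,t)=(2,1)$, then $\Phi=\log k+a(k-2)-2b(k-1)/k$. For $k=3$ this is $0.038\ldots$. For $k\ge4$ it is at least
\[
\log k-2(b-a)+2b/k>\log4-1.8+2\beta>0 .
\]

From now on $t\ge2$. Put $x=t-\gamma$. Substituting \eqref{eq:const} and \eqref{eq:sigma} gives
\begin{equation}
\Phi=\Gamma+\frac25(\gamma-k)+\frac\gamma k\,\xi+Y,
\label{eq:Phi}
\end{equation}
where
\[
\Gamma=\beta(\gamma-k)^2+\beta\gamma x-\psi_x(\gamma),\qquad
Y=\sum_{\ell=1}^{\gamma-1}\log y_{t,\ell},\qquad
\xi=\begin{cases}(k-t-2)/2&t<k,\\0&t=k,\\(t-k-1)/4&t>k.\end{cases}
\]
Note that $\xi\ge0$, except that $\xi=-1/2$ for $t=k-1$. For $\gamma\le k$ we have $Y=\log2$ if $\gamma=t<k$, and $Y=0$ otherwise.

\emph{Case 2: $\gamma=k-d$ with $d\ge0$, and $x\ge0$.}
By \eqref{eq:bern},
\[
\Gamma\ge\beta d^2+x\big(\beta\gamma-\psi_1(\gamma)\big)\ge\beta d^2 .
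\]
\begin{itemize}
\item If $d=0$, then $\Phi\ge\Gamma\ge0$, and $\Gamma>0$ for $x\ge2$.
\item If $d=1$ and $x=0$, then $\Phi\ge\beta-0.9+\log2>0$.
\item If $d=1$ and $x\ge1$, then $\Gamma\ge\beta k-\psi_1(k-1)=h_k$. So $\Phi\ge h_3-0.4>0$.
\item If $d\ge2$, then $\Phi\ge\beta d^2-0.4d-0.5\ge4\beta_3-1.3>0$.
\end{itemize}

\emph{Case 3: $\gamma=k-d$ with $d\ge0$, and $x=-1$.}
For $d=0$, the value of $\Gamma$ is $\Gamma_0=\log(k^k/(k+1)^{k-1})$. This equals $\log(27/16)>0.52$ for $k=3$, and it exceeds $\log5-1>0.6$ for $k\ge4$. So $\Phi=\Gamma_0-1/2>0$.

If $d\ge1$, then $k\ge4$, because $t\ge2$. Also $\xi\ge0$. The increments of $\log(\gamma^\gamma/\gamma!)$ are $\gamma\log(1+1/\gamma)<1$, so $\Gamma\ge\Gamma_0+\beta d(d+1)-d$. Hence
\[
\Phi>0.6+0.41d(d+1)-1.4d>0 .
\]

\emph{Case 4: $\gamma=k+d$ with $d\ge1$, and $x=-1$.}
Since $-\psi_{-1}(\gamma)=\psi_1(\gamma-1)+\log\gamma$,
\[
\Gamma=\beta d(d-1)+\sum_{r=k+1}^{\gamma-1}h_r+\log\gamma .
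\]
If $d=1$, then $\Phi=\log(k+1)+0.4-\log4>0$. If $d\ge2$, then $Y\ge-(2d+1)\log2$. Using $h_4>0.669$ and $\gamma\ge5$, we get
\[
\Phi\ge0.326d(d-1)-0.318d+0.24>0 .
\]

\emph{Case 5: $\gamma=k+d$ with $d\ge1$, and $x\ge0$.}
Here \eqref{eq:Phi} reads
\[
\Phi=\Phi_k(d,x)=x\psi_1(k)-\psi_x(k+d)+\beta_kd(d+x)+\frac{(k+d)(d+x-1)}{4k}+\frac{2d}5-(2d-1)\log2 .
\]

We first reduce to $k=3$. By \eqref{eq:bern}, replacing $k$ by $k+1$ changes the sum of the first two terms by at least $-x(h_{k+d+1}-h_{k+1})\ge-xd\,\delta_{k+1}$. Also $k(k+1)(\beta_{k+1}-\beta_k)=\sum_{r=1}^kr\delta_r$. Hence
\[
\Phi_{k+1}(d,x)-\Phi_k(d,x)\ge\frac{d(d+x)}{k(k+1)}\Big(J_k-\frac14\Big),
\qquad J_k=\sum_{r=1}^kr\delta_r-k(k+1)\delta_{k+1}.
\]
Now $J_3=0.309\ldots$, and
\[
J_{k+1}-J_k=(k+1)\big((k+1)\delta_{k+1}-(k+2)\delta_{k+2}\big)\ge0 .
\]
So $\Phi_k(d,x)\ge\Phi_3(d,x)$.

Next we reduce to $d\le2$. Put $\eta=\beta_3+1/12=0.4102\ldots$. Then
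\[
\Phi_3(d+1,x)-\Phi_3(d,x)=\eta(2d+x)+\beta_3+0.65-\log4-(d+3)\log\Big(1+\frac x{d+4}\Big).
\]
Let $d\ge2$. Apply $\log z\le\eta z-1-\log\eta$ with $z=(d+4+x)/(d+3)$, and use $(d+3)\log\frac{d+4}{d+3}\ge5\log\frac65$. This gives
\[
(d+3)\log\Big(1+\frac x{d+4}\Big)\le\eta x+(d+3)(\eta-1-\log\eta)+\eta-5\log\frac65\le\eta x+0.302d+0.41 .
\]
So the difference above is at least $0.51d-0.82>0$.

It remains to treat $k=3$ and $d\in\{1,2\}$. The values of $\Phi_3(d,x)$, rounded down, are
\[
\begin{array}{c|ccc}
&x=0&x=1&x=2\\\hline
d=1&0.033&0.024&0.384\\
d=2&0.444&0.116&0.270
\end{array}
\]
The function $\Phi_3(d,x)$ is convex in $x$, and in both rows it increases from $x=1$ to $x=2$. It is therefore positive for all integers $x\ge0$. \hfill$\square$

\end{document}
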